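# Minimax Strategies for Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online auction of a digital good to bidders whose bids lie in $[l,h]$. Harada, Takimoto and Maruoka computed the competitive ratio that the Aggregating Strategy guarantees on a given set of price levels. We determine the best guarantees available to *any* auction. For every set of prices and every competitive ratio, the least additive loss is exactly the value of an optimal stopping problem. For ratio $1-\varepsilon$ against all real prices it is at most $(h-l)/\varepsilon$, and it is asymptotic to $\kappa(h-l)/\varepsilon$ for a Brownian constant $\kappa\in[1/(2\pi),1/\pi]$. We also find the largest profit that can be guaranteed whenever the best fixed price earns at least $F$. It has a closed form, equals $F-\sqrt{2(h-l)F/\pi}+O(h)$, and is attained exactly by a simple random playout algorithm.

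## 1 Introduction

In the online auction problem of Bar-Yossef, Hildrum and Wu [3], a seller with unlimited copies of a good meets bidders one by one. Each price must be fixed before the bid is seen.

**Definition 1 (Online auction).** *In round $t=1,\dots,T$, an auction $A$*

1. *draws a price $r_t>0$ from a distribution that depends on $m_1,\dots,m_{t-1}$;*
2. *learns the bid $m_t$;*
3. *earns $r_t$ if $r_t\le m_t$, and nothing otherwise.*

*Its total profit is $G_{A,T}$. The number $T\ge 0$ of rounds is not announced.*

Let $B\subset(0,\infty)$ be a compact set of prices with minimum $l$ and maximum $h>l$, known to the auction. Unless stated otherwise, bids are at least $l$. For a bid sequence $x$, let $S_x(b)$ be the number of bids that are at least $b$, and put
$$\mathrm{OPT}_B(x)=\max_{b\in B}\,b\,S_x(b).$$
The main examples are a finite set of levels $b(1)>\dots>b(N)$ and the interval $[l,h]$. For the interval, with bids in $[l,h]$, this is the best fixed price profit OPT. A guarantee with *ratio* $c\in(0,1)$ and *additive loss* $L$ states that on every sequence
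$$E[G_{A,T}]\ge c\,(\mathrm{OPT}_B-L).\tag{1}$$

Blum, Kumar, Rudra and Wu [5] obtained (1) from the Hedge algorithm, with $c=\ln\alpha/(\alpha-1)$ and $L=h\ln N/\ln\alpha$ for a parameter $\alpha>1$. Blum and Hartline [4] used hallucinated gains to reduce the loss to $O(h)$ at a constant ratio. Harada, Takimoto and Maruoka [11] derived their algorithm AAA from Vovk's Aggregating Strategy [14]. Their main theorem gives
$$E[G_{\mathrm{AAA},T}]\ge\frac{l\ln\alpha}{D(\boldsymbol r\|\boldsymbol s)+l\ln\alpha}\left(\mathrm{OPT}_B-\frac{\ln N}{\ln\alpha}\right),\tag{2}$$
where $D$ is the Kullback–Leibler divergence between two distributions that we recall in Section 7.

For ratio $1-\varepsilon$ against OPT, the later account of Bubeck, Devanur, Huang and Niazadeh [6] records an upper bound $O(\varepsilon^{-1}h\log\varepsilon^{-1})$ and a lower bound $\Omega(h/\varepsilon)$ on the loss. They also obtain $O(\varepsilon^{-1}p^*\log(h/\varepsilon))$, where $p^*$ is the best price. That bound is of a different kind from (1), and is preferable when $p^*$ is far below $h$. Han et al. [10] obtain regret $\tilde O(\sqrt T)$ for one-sided Lipschitz rewards by chaining. None of these results identifies an optimal auction or an optimal constant.

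We give two exact results. The first concerns the least loss $L(c,B)$ for which some auction satisfies (1). Let $Y_1,Y_2,\dots$ be independent with $P(Y_t\ge r)=l/r$ for $r\ge l$. We show that
$$L(c,B)=\sup_\tau E\big[\mathrm{OPT}_B(Y_1\cdots Y_\tau)-l\tau/c\big]\ \le\ \frac{c\,(h-l)}{1-c},\tag{3}$$
where $\tau$ ranges over bounded stopping times, and we construct an auction attaining it (Theorems 1 and 5). As $c\to1$, the product $(1-c)L(c,B)$ converges to a Brownian stopping value $\kappa(B)\le(h-l)/\pi$. The corresponding constant in (2) is $(h-l)(\ln N)/8$. So (2) misses the optimum by an unbounded factor, and prices need not be discretized at all.

The second result is fully explicit. Given a target $F$, our *Playout Algorithm for Auction* (PAA) appends random bids to the history until some price has earned $F$, and offers the lowest such price. Whenever $\mathrm{OPT}_B\ge F$, it earns at least
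$$V(F,B)=E\Big[\min_{b\in B}\ b\,\Gamma_{\lceil F/b\rceil}\Big],\tag{4}$$
where $\Gamma_k$ is the $k$th arrival time of a unit rate Poisson process. No auction guarantees more (Theorems 2 and 3). It follows that the minimax regret on sequences with $\mathrm{OPT}\le F$ is
$$\sqrt{2(h-l)F/\pi}+O(h).$$
With restarts, the PAA has ratio $1-\varepsilon$ and loss $2(h-l)/(\pi\varepsilon)+O(h)$ (Theorem 4).

Several ideas come from earlier work. Chen, Gravin and Lu [7] characterized the attainable benchmarks of *offline* auctions through equal-revenue bids, and Theorem 1 is an online counterpart. Exact minimax play by random playout is due to Abernethy, Warmuth and Yellin [2] for the Hedge game. Abernethy and Warmuth [1] extended it to payoff matrices that are diagonal or have a nonnegative inverse. The inverse of the auction's matrix has negative entries, and we rely on monotonicity in the bid instead. The conversion of a gain function into a price distribution is the one used in Theorem 2 of [11].

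## 2 Equal-Revenue Bids and Optimal Stopping

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1]$. The *equal-revenue bids* are $Y_t=l/U_t$, and $Y$ denotes a generic copy. Write $[Y]$ for the largest element of $B$ not exceeding $Y$. Rounding bids in this way does not change $S_x$ on $B$. We write concatenation of sequences as juxtaposition, and $\emptyset$ for the empty sequence.

**Lemma 1.** *For every auction and every bounded stopping time $\tau$ of $(Y_t)$, the expected profit on $[Y_1]\cdots[Y_\tau]$ is at most $l\,E\tau$.*

*Proof.* The price $r_t$ and the event $\{\tau\ge t\}$ are jointly independent of $Y_t$. Also $rP([Y]\ge r)\le l$ for every $r>0$. So round $t$ contributes at most $lP(\tau\ge t)$. □

Thus our impossibility results need only bids in $B$, and they apply even to auctions that offer prices outside $B$.

Next we recall standard facts on optimal stopping [8]. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., let $\Phi$ be a payoff on finite sequences that is integrable at each horizon, and let $a>0$. Define
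$$v(x)=\sup_\tau E[\Phi(x\xi_1\cdots\xi_\tau)-a\tau].$$
Here and below, suprema are over bounded stopping times. Then $v$ is the increasing limit of
$$v_0=\Phi,\qquad v_{k+1}(x)=\max\{\Phi(x),\,Ev_k(x\xi)-a\}.\tag{5}$$
It is the least function satisfying
$$v\ge\Phi,\qquad Ev(x\xi)\le v(x)+a.\tag{6}$$
The value is unchanged if $\tau$ may also use information independent of the future draws.

## 3 The Stopping Problem for Online Auction

A *benchmark* is a real Borel function $\Phi$ on bid sequences such that $\Phi(x)\le\Phi(y)$ whenever $S_x\le S_y$ on $B$. Every nondecreasing function of $\mathrm{OPT}_B$ is a benchmark.

**Theorem 1.** *Let $\Phi$ be a benchmark and $\Delta$ a real number. Some auction has expected profit at least $\Phi(x)-\Delta$ on every sequence $x$ if and only if*
$$\Delta\ge\sup_\tau E[\Phi(Y_1\cdots Y_\tau)-l\tau].$$

*Proof.* Necessity follows from Lemma 1, since rounding does not change $\Phi$.

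For sufficiency, let $v$ be the value function of Section 2 with $\xi=Y$ and $a=l$, so that $v(\emptyset)\le\Delta$. By (5), $v$ has the same monotonicity as $\Phi$, and $v\ge\Phi(\emptyset)$. If $v(x)$ is finite, then (6) and $P(Y\ge h)>0$ show that $v(xh)$ is finite. Hence so is $v(xm)\le v(xh)$ for every bid $m$. By induction, $v$ is finite everywhere.

Fix a history $x$ and put $d(m)=v(xm)-v(x)$ for $m\ge l$. This function is nonnegative, nondecreasing and constant on $[h,\infty)$. By (6), $Ed(Y)\le l$. Let $\nu$ be the measure on $[l,h]$ with $\nu([l,m])=d(m+)$. Since $Y$ has no atoms,
$$\int\frac{\nu(dr)}r=\frac1l\int P(Y\ge r)\,\nu(dr)=\frac{Ed(Y)}l\le1.$$
Draw the price from $\nu(dr)/r$, placing any remaining probability on $l$. The expected gain from the bid $m$ is at least $\nu([l,m])\ge d(m)$. Summing over the rounds, the profit on a sequence $x$ is at least $v(x)-v(\emptyset)\ge\Phi(x)-\Delta$. □

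Taking $\Phi=c\,\mathrm{OPT}_B$ proves the equality in (3).

For finite $B$, the construction assigns mass $(d_i-d_{i+1})/b(i)$ to level $b(i)$, where $d_i=d(b(i))$ and $d_{N+1}=0$. Up to normalization, this is the shape of the AAA prediction. The stopping value takes the place of the exponential potential.

## 4 The Playout Algorithm for Auction

We do not claim that the function $v$ above can be computed efficiently. When the goal is specified by a target $F>0$, however, an optimal price can be sampled directly. For a history $x$, let
$$\tau(x)=\min\{j\ge0:\ \mathrm{OPT}_B(xY_1\cdots Y_j)\ge F\}.$$
The price $l$ always sells, so $\tau(x)\le\lceil F/l\rceil$.

**Definition 2 (PAA with target $F$).** *Given a history $x$ with $\mathrm{OPT}_B(x)<F$:*

1. *Draw fresh equal-revenue bids to form $z=xY_1\cdots Y_{\tau(x)}$.*
2. *Offer the price $r=\min\{b\in B:\ bS_z(b)\ge F\}$.*

*If $\mathrm{OPT}_B(x)\ge F$, offer $l$.*

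Such minima exist because $b\mapsto S_z(b)$ is upper semicontinuous. Each round uses at most $\lceil F/l\rceil$ random bids. The next lemma says that the gain from a bid is proportional to the playout time that the bid saves.

**Lemma 2.** *If $\mathrm{OPT}_B(x)<F$, then for every bid $m\ge l$,*
$$E[r\,\mathbf 1\{r\le m\}]=l\,\big(E\tau(x)-E\tau(xm)\big).$$

*Proof.* Use the same $Y_j$ for both times, so that $\tau(xm)\le\tau(x)$. For $0\le j<\tau(x)$, put $z_j=xY_1\cdots Y_j$. Let
$$\rho_j=\min\{b\in B:\ b\,(S_{z_j}(b)+1)\ge F\}$$
be the lowest price that is one sale short of the target, with $\rho_j=\infty$ if there is none.

Appending a bid $y$ to $z_j$ reaches the target if and only if $y\ge\rho_j$. In that case $\rho_j$ is the lowest price that reaches it. We use this observation twice.

First take $y=Y_{j+1}$. Given $Y_1,\dots,Y_j$ with $j<\tau(x)$, the playout ends at the next draw with probability $l/\rho_j$, and then $r=\rho_j$.

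Next take $y=m$. The order of bids does not affect $\mathrm{OPT}_B$. So, for $j<\tau(x)$, we have $\rho_j\le m$ if and only if $\tau(xm)\le j$.

Together these give
$$E[r\mathbf 1\{r\le m\}]=\sum_{j\ge0}E\Big[\mathbf 1\{j<\tau(x),\ \rho_j\le m\}\,\rho_j\cdot\frac l{\rho_j}\Big]=l\sum_{j\ge0}P\big(\tau(xm)\le j<\tau(x)\big).$$
The last sum is $E\tau(x)-E\tau(xm)$. □

Define $V(F,B)=l\,E\tau(\emptyset)$. We prove formula (4) for this quantity in the next section.

**Theorem 2.** *Let $V=V(F,B)$.*

*(a) On every sequence with $\mathrm{OPT}_B\ge F$, the expected profit of the PAA is at least $V$.*

*(b) Every auction has expected profit at most $V$ on some sequence with bids in $B$ and $F\le\mathrm{OPT}_B<F+h$.*

*(c) On every sequence with $\mathrm{OPT}_B<F$, the expected profit of the PAA is at least $\mathrm{OPT}_B-(F+h-V)$.*

*Proof.* (a) Sum Lemma 2 over the shortest prefix with $\mathrm{OPT}_B\ge F$. The sum telescopes to exactly $V$.

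(b) Apply Lemma 1 with $\tau=\tau(\emptyset)$. One bid raises $\mathrm{OPT}_B$ by at most $h$, so every resulting sequence has $F\le\mathrm{OPT}_B<F+h$. The average profit over these sequences is at most $V$.

(c) By Lemma 2, the profit on $x$ is $V-lE\tau(x)$. Let $b$ attain $\mathrm{OPT}_B(x)$, and put $k=\lceil F/b\rceil-S_x(b)$. The playout has ended once $k$ of its bids are at least $b$. This takes $kb/l$ draws on average, so $lE\tau(x)\le kb\le F+h-\mathrm{OPT}_B(x)$. □

## 5 The Performance Bound of the PAA

We now express $V(F,B)$ in terms of the prices. Let $\Pi(\cdot)$ be a unit rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. For integers $1\le n\le K$, define
$$c_{n,K}=1-\sum_{k=n}^{K-1}\left(\frac{P(Z_k=k)}k-\frac{P(Z_k>k)}{k^2}\right),\qquad Z_k\sim\mathrm{Binomial}(K,k/K).\tag{7}$$
All implied constants in this section are absolute.

We use the ballot theorem of Takács [12]. If $H_1,\dots,H_q$ are the partial sums of i.i.d. nonnegative integer variables, then
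$$P(H_j<j\text{ for all }1\le j\le q)=E(1-H_q/q)_+.\tag{8}$$

**Theorem 3.** *Formula (4) holds for every $B$. For $B=[l,h]$, put $n=\lceil F/h\rceil$ and $K=\lceil F/l\rceil$. Then*
$$F\,c_{n,K}\le V(F,[l,h])\le Kl\,c_{n,K},\tag{9}$$
*so that $V(F,[l,h])=Fc_{n,K}$ when $F/l$ is an integer. Moreover, for all $F>0$,*
$$V(F,[l,h])=F-\sqrt{2(h-l)F/\pi}+O(h).\tag{10}$$

*Proof.* **The general formula.** Let the bids $Y_j$ arrive at the times of an independent Poisson process of rate $1/l$. The time at which the target is reached has mean $lE\tau(\emptyset)=V(F,B)$.

At a fixed time $s$, the reciprocals of the bids received form a Poisson process of intensity $s$ on $(0,1/l]$. So the counts $(S(b))_{b\in B}$ are jointly distributed as $(\Pi(s/b))_{b\in B}$. The probability that the target has not been reached by time $s$ is therefore
$$P\big(\Pi(s/b)<\lceil F/b\rceil\text{ for all }b\in B\big)=P\Big(\min_{b\in B}b\,\Gamma_{\lceil F/b\rceil}>s\Big).$$
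Integrating over $s$ proves (4).

**The interval.** On $[l,h]$, the function $\lceil F/b\rceil$ takes the values $k=n,\dots,K$. The least $b$ giving the value $k$ is $\max\{l,F/k\}$, which lies between $F/k$ and $Kl/k$. So (9) follows once we show that
$$E\min_{n\le k\le K}\Gamma_k/k=c_{n,K}.\tag{11}$$

The minimum is at most $y$ exactly when $\Pi(yk)\ge k$ for some $k\in[n,K]$. Split this event according to the largest such $k$. The case $k=K$ is the event $\Gamma_K/K\le y$. For $k<K$, write $q=K-k$. This $k$ is the largest exactly when
$$\Pi(yk)=k\quad\text{and}\quad\Pi(y(k+j))-\Pi(yk)<j\ \text{ for }1\le j\le q.$$
Apply (8), integrate over $y$, and use $E\Gamma_K/K=1$. We get
$$1-E\min_{n\le k\le K}\frac{\Gamma_k}k=\sum_{k=n}^{K-1}\int_0^\infty P(\Pi(yk)=k)\,E\Big(1-\frac{\Pi(yq)}q\Big)_+dy.\tag{12}$$

Fix $k$. A gamma integral gives
$$P_j:=k\int_0^\infty P(\Pi(yk)=k)\,P(\Pi(yq)=j)\,dy=\binom{k+j}j\Big(\frac kK\Big)^{k+1}\Big(\frac qK\Big)^j.$$
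Put $Q_0=\sum_{j<q}P_j$ and $Q_1=\sum_{j<q}jP_j$. The $k$th term of (12) is $(qQ_0-Q_1)/(kq)$. Summing the identity $K(j+1)P_{j+1}=q(j+k+1)P_j$ over $0\le j<q$ yields
$$kQ_1=q(k+1)Q_0-KqP_q.$$
So the $k$th term equals $(KP_q-Q_0)/k^2$.

Directly from the formula for $P_j$, we have $KP_q=kP(Z_k=k)$. Also, $P_j$ is the probability of exactly $j$ failures before success number $k+1$, in trials with success probability $k/K$. Hence $Q_0=P(Z_k>k)$. This proves (11).

**The expansion.** We claim that
$$c_{n,K}=1-\sqrt{\frac2\pi\Big(\frac1n-\frac1K\Big)}+O(1/n).\tag{13}$$
This is trivial for $n=K$, so assume $n<K$. Put $f(u)=K^{1/2}u^{-3/2}(K-u)^{-1/2}$. Stirling's formula gives
$$\frac{P(Z_k=k)}k=\frac{f(k)}{\sqrt{2\pi}}+O\left(\frac1k\Big(\frac1k+\frac1{K-k}\Big)^{3/2}\right).$$
These errors sum to $O(1/n)$, and so do the terms $P(Z_k>k)/k^2$.

The function $f$ is convex and is at most $\sqrt2/n$ on $[n,K-1]$. Its integral over $[K-1,K]$ is at most $3/n$. Therefore
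$$\sum_{k=n}^{K-1}f(k)=\int_n^Kf(u)\,du+O(1/n)=2\sqrt{1/n-1/K}+O(1/n),$$
which proves (13).

Finally, $F^2/n\in[Fh-h^2,Fh]$ and $F^2/K\in[Fl-l^2,Fl]$. So $F\sqrt{1/n-1/K}$ is within $h$ of $\sqrt{(h-l)F}$. Since $F/n\le h$ and $Kl-F<l$, (9) and (13) give (10). □

**Corollary 1.** *Over sequences with bids in $[l,h]$ and $\mathrm{OPT}\le F$, the minimax value of $\mathrm{OPT}-E[G_{A,T}]$ is $\sqrt{2(h-l)F/\pi}+O(h)$.*

*Proof.* The upper bound follows from Theorem 2(a), 2(c) and (10). For $F>h$, the lower bound follows from Theorem 2(b) and (10) with target $F-h$. For $F\le h$, the empty sequence suffices. □

The exact solution survives when the bids have no positive lower bound. Let $c_n$ be given by (7) with the sum over all $k\ge n$ and with $Z_k$ Poisson of mean $k$.

**Corollary 2.** *For bids in $(0,h]$, the largest expected profit that can be guaranteed on all sequences with $\mathrm{OPT}\ge F$ is exactly $Fc_n$, where $n=\lceil F/h\rceil$.*

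*Proof.* As $K\to\infty$, each term of (7) converges to its Poisson version. By (13), the terms with $k\ge k_0$ sum to $O(k_0^{-1/2})$, uniformly in $K$. Hence $c_{n,K}\to c_n$.

For $K>n$, let $B_K=\{F/k:n\le k\le K\}$. By (4) and (11), $V(F,B_K)=Fc_{n,K}$. Theorem 2(b) then shows that no auction guarantees more than $Fc_n$.

For the converse, round each bid down to $\{F/k:k\ge n\}$. If the original sequence has $\mathrm{OPT}\ge F$, then for some $k\ge n$ it has $k$ bids that are at least $F/k$. So the rounded sequence has $\mathrm{OPT}_{B_K}\ge F$ for all large $K$.

There are countably many rounded histories. Choose a subsequence of the $K$ along which, for every history and every $k$, the probability that the PAA on $B_K$ offers $F/k$ converges. Use the limiting probabilities, and assign any missing mass arbitrarily. Prices with $k>k_0$ contribute at most $F/k_0$ per round. So on each finite sequence the bound $Fc_{n,K}$ of Theorem 2(a) passes to the limit. □

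By (8), $P(\min_{k\le K}\Gamma_k/k>y)\to(1-y)_+$, so $c_1=1/2$. The series then gives $c_2=3/e-1/2\approx0.604$, $c_3\approx0.658$ and $c_4\approx0.694$.

To obtain a guarantee of the form (1), let the *restarted PAA* erase its history whenever that history reaches $\mathrm{OPT}_B\ge F$.

**Theorem 4.** *The restarted PAA satisfies (1) with*
$$c=\frac{V(F,B)}{F+h},\qquad L=F+h-V(F,B).$$
*In particular, for bids in $B=[l,h]$ and every $\varepsilon\in(0,1)$, a target $F=O(h/\varepsilon^2)$ gives*
$$E[G_{A,T}]\ge(1-\varepsilon)\left(\mathrm{OPT}-\frac{2(h-l)}{\pi\varepsilon}-O(h)\right).$$

*Proof.* We have $c<1$, because $V(F,B)\le l\lceil F/l\rceil<F+h$. The restarts divide the sequence into phases. A completed phase $x$ has $\mathrm{OPT}_B(x)<F+h$, so it earns $V(F,B)\ge c\,\mathrm{OPT}_B(x)$. By Theorem 2(c), the unfinished phase $x$ earns at least $(\mathrm{OPT}_B(x)-L)_+\ge c(\mathrm{OPT}_B(x)-L)$. Since $\mathrm{OPT}_B$ is subadditive under concatenation, (1) follows.

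For the interval, (10) gives $L\le a\sqrt F+Ch$, where $a^2=2(h-l)/\pi$ and $C$ is absolute. Take $F=a^2/\varepsilon^2+2Ch/\varepsilon$. Then
$$L\le\frac{\varepsilon F}2+\frac{a^2}{2\varepsilon}+Ch=\varepsilon F=\frac{a^2}\varepsilon+2Ch,$$
and $1-c=L/(F+h)\le\varepsilon$. As profits are nonnegative, the claim follows. □

## 6 The Optimal Additive Loss

We now evaluate the stopping problem in (3). Let $W_s(b)$, for $s\ge0$ and $b\in[l,h]$, be a Brownian sheet, that is, a continuous centered Gaussian process with
$$E[W_s(b)W_{s'}(b')]=\min\{s,s'\}\,\big(\min\{b,b'\}-l\big).$$
For a bounded function $f$ on $[l,h]$, write $M_B(f)=\sup_{b\in B}f(b)$. Define
$$\kappa(B)=\sup_\sigma E[M_B(W_\sigma)-\sigma],\qquad w(B)=EM_B(W_1).$$
For every $\lambda>0$, Brownian scaling gives
$$\sup_\sigma E[M_B(W_\sigma)-\lambda\sigma]=\kappa(B)/\lambda.\tag{14}$$

**Theorem 5.** *For every $B$:*

*(a) $L(c,B)\le c(h-l)/(1-c)$ for all $c\in(0,1)$.*

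*(b) $w(B)^2/4\le\kappa(B)\le w(B)^2/2\le(h-l)/\pi$. For the interval, $\kappa([l,h])=\kappa\cdot(h-l)$ with an absolute constant $\kappa\in[1/(2\pi),1/\pi]$.*

*(c) $\lim_{c\to1}(1-c)L(c,B)=\kappa(B)$.*

Put $\delta=(1-c)/c$ and
$$X_t(b)=\sum_{j=1}^t\big(b\,\mathbf 1\{Y_j\ge b\}-l\big).$$
The summands are centered, with covariance $l(\min\{b,b'\}-l)$. The equality in (3) becomes
$$L(c,B)=\Lambda_B(\delta):=\sup_\tau E[M_B(X_\tau)-\delta l\tau].\tag{15}$$
For an integer $J\ge1$, we also need the modulus of continuity
$$\Psi_J(f)=\sup\{|f(b)-f(b')|:\ |b-b'|\le(h-l)/J\}.$$
Both $M_B$ and $\Psi_J$ are sublinear, and Lipschitz in the supremum norm. The next lemma uses a potential with hallucinated bids, in the spirit of [4].

**Lemma 3.** *Let $\Psi$ be $M_B$ or $\Psi_J$. Put $\mu_k=E\Psi(X_k)$ and $\omega=E\Psi(W_1)$. For all integers $k\ge0$, all $\lambda>0$ and all bounded stopping times,*
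$$E\Psi(X_\tau)\le\mu_k+\frac{\mu_{k+1}}{k+1}E\tau,\qquad E\Psi(W_\sigma)\le\frac{\omega^2}{2\lambda}+\lambda E\sigma.$$

*Proof.* Let $R_k(f)=E\Psi(f+X_k)$. By Jensen's inequality, $R_k\ge\Psi$. The $k+1$ sums obtained by omitting one summand of $X_{k+1}$ each have the law of $X_k$, and their average is $\frac k{k+1}X_{k+1}$. Convexity and sublinearity give
$$R_k(f)\ge E\Psi\Big(f+\frac k{k+1}X_{k+1}\Big)\ge R_{k+1}(f)-\frac{\mu_{k+1}}{k+1}.$$
Hence $R_k(X_t)-t\mu_{k+1}/(k+1)$ is a supermartingale starting at $\mu_k$. Optional stopping proves the first inequality.

Similarly, let $R'_s(f)=E\Psi(f+\sqrt s\,W_1)\ge\Psi(f)$. Sublinearity gives
$$R'_{s+t}(f)-R'_s(f)\le(\sqrt{s+t}-\sqrt s)\,\omega\le\frac{\omega t}{2\sqrt s}.$$
So $R'_s(W_t)-\omega t/(2\sqrt s)$ is a continuous supermartingale starting at $\omega\sqrt s$. Take $\sqrt s=\omega/(2\lambda)$. □

*Proof of Theorem 5.* **(a)** As a function of $b$, the process $X_k(b)$ is a left-continuous martingale, since $P(Y\ge b'\mid Y\ge b)=b/b'$ for $b'\ge b$. It starts at $0$ and has final variance $kl(h-l)$. The expected maximum of a centered square-integrable martingale is at most its final standard deviation [9]. Hence $\mu_k\le\sqrt{kl(h-l)}$ for $\Psi=M_B$.

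Take $k=\lfloor(h-l)/(\delta^2l)\rfloor$. Then $\mu_{k+1}/(k+1)\le\delta l$ and $\mu_k\le(h-l)/\delta$. Lemma 3 and (15) give the claim.

**(b)** The constant time $\sigma=w(B)^2/4$ gives the lower bound. Lemma 3 with $\lambda=1$ gives the upper bound. By the reflection principle, $w(B)\le w([l,h])=\sqrt{2(h-l)/\pi}$. Rescaling the price coordinate and using (14) shows that $\kappa([l,h])$ is proportional to $h-l$.

**(c)** Since $(1-c)/\delta\to1$, it suffices to show that $\delta\Lambda_B(\delta)\to\kappa(B)$ as $\delta\to0$.

*Finite $B$.* We use Lindeberg's replacement method, with constants that may depend on $B$. Let $\zeta$ and $\zeta'$ be the restrictions to $B$ of $\delta X_1$ and $W_{\delta^2l}$. These vectors are centered, have the same covariance, and have third absolute moments $O(\delta^3)$. For $\xi\in\{\zeta,\zeta'\}$, $\lambda>0$ and $z\in\mathbb R^B$, let
$$u_{\xi,\lambda}(z)=\sup_\tau E\big[M_B(z+\xi_1+\dots+\xi_\tau)-\lambda\delta^2l\tau\big].$$
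Then $u_{\zeta,1}(0)=\delta\Lambda_B(\delta)$. Also,
$$\kappa(B)/\lambda-\lambda\delta^2l\le u_{\zeta',\lambda}(0)\le\kappa(B)/\lambda.\tag{16}$$
The upper bound is (14). For the lower bound, round $\sigma$ up to a multiple of $\delta^2l$ and use that $M_B(W_s)$ is a submartingale.

We claim that there is $\eta=O(\delta^{1/3})$, independent of $\lambda$, such that for either ordering $(\xi,\xi')$ of the two vectors,
$$u_{\xi',\lambda+\eta}(0)\le u_{\xi,\lambda}(0)+\eta.\tag{17}$$
We may assume that the right side is finite. Then $u=u_{\xi,\lambda}$ is finite and $1$-Lipschitz in the supremum norm. Put $\theta=\delta^{1/3}$ and $\bar u(z)=Eu(z+\theta\gamma)$, where $\gamma$ is a standard Gaussian vector. By (6), Jensen's inequality and the Lipschitz property,
$$\bar u\ge M_B,\qquad E\bar u(z+\xi)\le\bar u(z)+\lambda\delta^2l,\qquad\bar u(0)\le u(0)+O(\theta).$$
The third derivatives of $\bar u$ are $O(\theta^{-2})$: place one derivative on $u$ and two on the Gaussian density. Since the first two moments of $\xi$ and $\xi'$ agree, Taylor's theorem gives
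$$E\bar u(z+\xi')\le\bar u(z)+\lambda\delta^2l+O(\delta^3\theta^{-2})\le\bar u(z)+(\lambda+\eta)\delta^2l.$$
The minimality in (6) yields $u_{\xi',\lambda+\eta}\le\bar u$, which proves (17).

For small $\delta$, (16) and (17) give
$$\frac{\kappa(B)}{1+\eta}-(1+\eta)\delta^2l-\eta\ \le\ \delta\Lambda_B(\delta)\ \le\ \frac{\kappa(B)}{1-\eta}+\eta.$$
This proves the limit for finite $B$.

*General $B$.* Divide $[l,h]$ into $J$ closed intervals of equal length. Let $B'$ consist of $h$ and the least point of $B$ in each interval that meets $B$. Then
$$M_{B'}\le M_B\le M_{B'}+\Psi_J.$$
The quantity $\omega=E\Psi_J(W_1)$ is positive and tends to $0$ as $J\to\infty$. Fix $J$ with $\omega<1/2$.

The process $X_k(b)/\sqrt{kl}$ is $b/\sqrt l$ times the uniform empirical process at the point $l/b$. By Donsker's theorem it converges in law, in the supremum norm, to $W_1$. The Dvoretzky–Kiefer–Wolfowitz inequality gives its supremum uniformly sub-Gaussian tails (see [13, Chapter 19] for both results). Hence $E\Psi_J(X_k)/\sqrt{kl}\to\omega$.

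Apply Lemma 3 with $k=\lceil1/(\delta^2l)\rceil$. For all small $\delta$ and all $\tau$,
$$\delta E\Psi_J(X_\tau)\le2\omega+2\omega\delta^2l\,E\tau.$$
Consequently
$$\delta\Lambda_{B'}(\delta)\le\delta\Lambda_B(\delta)\le2\omega+\delta\Lambda_{B'}\big((1-2\omega)\delta\big).$$
By the finite case, every limit point of $\delta\Lambda_B(\delta)$ lies between $\kappa(B')$ and $2\omega+\kappa(B')/(1-2\omega)$.

On the other hand, Lemma 3 with $\lambda=\omega$ and (14) give
$$\kappa(B')\le\kappa(B)\le\omega/2+\kappa(B')/(1-\omega).$$
Letting $J\to\infty$ completes the proof. □

## 7 Comparisons of the Performance Bounds

The auction of Theorem 1 is at least as good as every guarantee of the form (1), at every ratio. To measure the improvement, fix levels $h=b(1)>\dots>b(N)=l$ and compare the limits of $(1-c)L$ as $c\to1$. For Hedge the limit is $(h\ln N)/2$.

In (2), with $b(0)=\infty$, the two distributions are
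$$r_i=l\Big(\frac1{b(i)}-\frac1{b(i-1)}\Big),\qquad s_i=(\alpha^l-1)\Big(\frac1{\alpha^{b(i)}-1}-\frac1{\alpha^{b(i-1)}-1}\Big).$$
Let $\beta=\ln\alpha\to0$. Then $s_1/r_1=1-\beta(h-l)/2+O(\beta^2)$, and $s_i/r_i=1+\beta l/2+O(\beta^2)$ for $i\ge2$. Since $r_1=l/h$,
$$D(\boldsymbol r\|\boldsymbol s)=\frac12\sum_ir_i\Big(\frac{s_i}{r_i}-1\Big)^2+O(\beta^3)=\frac{\beta^2l(h-l)}8+O(\beta^3).$$
So the limit for (2) is $(h-l)(\ln N)/8$.

The table lists these constants in units of $h$, for geometric levels with the ratio $1.01$ used in [11]. The last two columns are upper bounds that hold against all real prices, with no rounding loss.

| $N$ | $h/l$ (approx.) | Hedge [5] | AAA [11] | Restarted PAA | Optimal auction |
|---|---|---|---|---|---|
| 463 | $10^2$ | 3.07 | 0.76 | 0.64 | 0.32 |
| 1389 | $10^6$ | 3.62 | 0.90 | 0.64 | 0.32 |
| 3240 | $10^{14}$ | 4.04 | 1.01 | 0.64 | 0.32 |
| $\to\infty$ | $\to\infty$ | $\to\infty$ | $\to\infty$ | 0.64 | 0.32 |

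Harada, Takimoto and Maruoka also compare bounds of the form $\mathrm{OPT}/2.02-gh$. They report $g=17.97$ for the algorithm of [4]. For the AAA they observe numerically that $g\le0.5$ when $h/l\le10^{14}$. Theorem 5(a) with $c=1/2$ proves the stronger guarantee $\mathrm{OPT}/2-(h-l)/2$ for the optimal auction, on every range of bids.

We have not found a closed form for $\kappa$. Its lower bound $1/(2\pi)$ shows that, as $\varepsilon\to0$, the loss of the restarted PAA is within a factor $4+o(1)$ of the least possible.
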